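# TRAINING SELF-PLAY POLICIES TO PASS SWITCHING AUDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A switching audit attacks a policy with opponents that play normally until a well-chosen moment and then change course. We ask how many rounds of training are needed to defend against all such attacks. In a finite two-player zero-sum game with perfect recall, let the opponent switch at most $k$ times, at adaptive and unannounced moments, each time choosing any action and any of $M$ continuation strategies. With horizon $H$ and $A$ actions per decision, nested KL trust regions find an $\varepsilon$-optimal defence in $(kH\ln(2AM)/\varepsilon)^{O(k)}$ sweeps. A sweep solves one single-agent problem on the entire tree, and the count is independent of the number of hidden deals and information states. Repeating the method $O(1/\varepsilon)$ times gives a self-play pair in which the focal policy is an $\varepsilon$-best response and no $k$-switch modification of its opponent gains more than $\varepsilon$. We also give a conditional lower bound. If some language decidable in time $2^{O(m)}$ requires exponential space, then deterministic algorithms with polynomial-space sweeps need $n^{\Omega(k)}$ of them on games of description size $n$, for every large fixed $k$ and already at accuracy $1/10$.

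## 1 INTRODUCTION

Opponents sampled in self-play can leave a losing move unpunished. Anonymous (2027) expose such moves with a coalition that follows ordinary play and switches once to a certified refutation. Their audit evaluates a frozen policy, and they name training against adaptive responses as a next step.

That step changes the problem. A repaired policy reaches new positions, where the coalition finds new moments to attack. The coalition may also spend one deviation creating a position and another exploiting it. An audit-and-repair loop could therefore keep discovering weaknesses for as long as the game has unvisited states. Against unrestricted opponents this concern is justified. Approximating the value of a succinct imperfect-information game is EXP-complete (Feige & Kilian, 1997), so polynomially many rounds of polynomial-space updates cannot suffice unless EXP = PSPACE.

We show that a bound on the number of switches removes this obstacle in games of any depth. The main difficulty is that switches are not announced. One information state can contain histories before and after a switch, so the game does not separate into subgames that can be trained in turn. We separate the training problems by probability instead. For each $j<k$, a trust region limits how far the focal policy moves *under the play generated by the first $j$ switches*. This keeps the distribution on which the next switch is learned nearly fixed.

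Our main contributions are:

- We compute an $\varepsilon$-optimal defence against all $k$-switch responses in a number of full-tree sweeps that, for fixed $k$, is polynomial in $H$, $1/\varepsilon$, $\ln A$ and $\ln M$ (Theorem 4.2).
- We obtain, in every finite two-player zero-sum game with perfect recall, a self-play pair that passes its own $k$-switch audit up to $\varepsilon$ (Theorem 5.1).
- We show, under an exponential-space hypothesis, that both tasks require an exponent linear in $k$. For the first task, it is enough that an all-seeing coalition chooses $k$ moments at which to flip a bit (Theorem 6.1 and Corollary 6.2).

## 2 Related work

**Audits and restricted opponents.** Adversarial policies (Gleave et al., 2020) and the stopping audit of Anonymous (2027) attack a fixed agent. Restricted Nash responses mix a fixed opponent with a free one (Johanson et al., 2007). Depth-limited solving lets the opponent select a continuation strategy at a prescribed frontier (Brown et al., 2018). Mannor et al. (2012) limit the number of adversarial deviations in a Markov decision process. We combine a deviation budget with continuation strategies, hidden information and adaptive timing.

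**Iteration counts in extensive-form games.** Standard bounds for counterfactual regret minimization (Zinkevich et al., 2007) and dilated regularizers (Hoda et al., 2010; Bai et al., 2022) grow polynomially with the number of information states in the worst case. Kim & Sandholm (2026) parallelize each iteration, whereas we bound the number of iterations. Regret can be independent of the number of states when transitions are fixed (Even-Dar et al., 2009). Decomposition nests solvers along subgame boundaries (Burch et al., 2014), which an unannounced switch does not provide.

**Trust regions.** We use the three-point inequality of Chen & Teboulle (1993) and an anchor update in the style of mirror prox (Nemirovski, 2004). Evaluating a change on an older state distribution is the idea behind conservative policy iteration (Kakade & Langford, 2002), and KL anchors are established in self-play (Sokota et al., 2023). The new element here is the stack of anchors, each measured under a different truncation of the opponent's response.

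**Refereed games.** Gutoski & Wu (2013) give a parallel algorithm for games in which all interaction with one player precedes all interaction with the other. A single switch falls outside that class, because the decision to wait is interleaved with the focal player's moves. Our lower bound uses the search over computation steps and the curve test of Feige & Kilian (1997), with the degree reduction of Shen (1992). It differs in that one player sees everything and conveys only $O(k\log n)$ bits. It hides the decisive round at a random position, a device familiar from fair coin tossing (Moran et al., 2009).

## 3 Setting and audit

Consider a finite two-player zero-sum game with chance and perfect recall. The focal player uses a policy $\pi$ to maximize a payoff in $[0,1]$. The coalition acts on its joint information, using a strategy $\sigma$ to minimize that payoff. Write $u(\pi,\sigma)$ for its expectation. Each side makes at most $H$ decisions in a play, with at most $A\ge2$ actions at each.

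**Switching responses.** Fix a library of $M\ge1$ behavioral coalition strategies, consisting of an *ordinary strategy* $\bar\sigma$ and $M-1$ *scripts*. Initially $\bar\sigma$ is active. At each decision the coalition either *stays*, drawing its action from the active strategy, or *switches*. A switch selects any legal action now and any library member as the active strategy afterward. These choices may be randomized and may depend on everything the coalition has observed. The focal player sees only what the underlying game shows it.

Let $\Sigma_k(\bar\sigma)$ be the responses with at most $k$ switches on every play. Overriding one action and returning to $\bar\sigma$ costs one switch. So does invoking a solver's refutation, if the library has one such script for each starting turn. Define

$$v_k(\bar\sigma)=\max_\pi\min_{\sigma\in\Sigma_k(\bar\sigma)}u(\pi,\sigma),\qquad \Theta=H\ln A,\qquad \Lambda=\ln\big((H+1)AM\big).$$

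**The switching game.** We make staying and switching explicit decisions, which the coalition remembers. Draws from the active strategy become chance moves, and branches of chance probability zero are deleted. Both sides retain perfect recall. An *average* of strategies always means the behavioral strategy equivalent to selecting one of them uniformly before play (Kuhn, 1953).

**Sweeps.** A sweep computes one best response, one KL-regularized best response, or one update of a running average in the switching game. Each takes a constant number of passes over its tree. We count these sequential rounds of training, and not the work inside a round.

**Running example: a pass that prepares a refutation**

In a shedding game, an opponent could beat the focal player's card but passes. The focal player infers that the remaining high cards are harmless and later leads a card that loses. The opponent then invokes the solver. This attack uses two switches, and the resulting mistake need never occur in ordinary play. The focal player cannot train a separate reply to the deceptive pass, because an ordinary pass produces the same information state.

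## 4 Training against switching responses

Let $D_\sigma(\pi\|z)$ be the KL divergence between the laws of a complete play under $(\pi,\sigma)$ and $(z,\sigma)$. If $z$ is the uniform policy, then $D_\sigma(\pi\|z)\le\Theta$ for all $\pi$ and $\sigma$.

**One certified stop.** We start with the response class of Anonymous (2027), keeping $\bar\sigma$ frozen. Eligible histories carry payoff caps in $[0,1]$ that do not depend on $\pi$. For a coalition stopping rule $\tau$, let $c(\pi,\tau)$ be the expectation, under $(\pi,\bar\sigma)$, of the cap at $\tau$, or of the terminal payoff if there is no stop.

**Proposition 4.1** (Audit and repair). *Start from the uniform policy $\pi_1$. In round $t$, let an audit return $\tau_t$ with $c(\pi_t,\tau_t)\le\min_\tau c(\pi_t,\tau)+r_t$. Let $\pi_{t+1}$ maximize $c(\pi,\tau_t)-\kappa D_{\bar\sigma}(\pi\|\pi_t)$, where $\kappa=\sqrt{T/(8\Theta)}$. The average $\hat\pi$ of the first $T$ policies satisfies*

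$$\min_\tau c(\hat\pi,\tau)\ \ge\ \max_\pi\min_\tau c(\pi,\tau)-\sqrt{\frac{\Theta}{2T}}-\frac1T\sum_{t=1}^T r_t .$$

This is a direct application of mirror descent, because every score is a bounded function of ordinary play. A general response leaves the ordinary distribution, and the focal player must keep playing afterward. Importance weighting extends the argument at a cost polynomial in $(HAM)^k$. That cost is exponential in the description size when actions are card combinations, or when the library contains all networks of a given bit length. Our main result depends on $A$ and $M$ only through their logarithms.

**Theorem 4.2** (Defence against $k$ switches). *For every game and library as in Section 3, every $k\ge1$ and every $\varepsilon\in(0,1]$, Algorithm 1 returns $\pi$ and $\sigma\in\Sigma_k(\bar\sigma)$ with*

$$\max_{\pi'}u(\pi',\sigma)-\min_{\sigma'\in\Sigma_k(\bar\sigma)}u(\pi,\sigma')\le\varepsilon. \tag{1}$$

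*It uses at most $(Ck^4\Theta\Lambda/\varepsilon^4)^k$ sweeps, where $C$ is an absolute constant. In particular, $\pi$ earns at least $v_k(\bar\sigma)-\varepsilon$ against every $k$-switch response.*

**Learning one switch at a time.** A coalition decision has *stage* $j$ if exactly $j-1$ switches precede it. A response is a tuple $(x_1,\ldots,x_k)$ of rules, one per stage. For a prefix $\mathbf x=(x_1,\ldots,x_j)$ with $j<k$, let $\mathbf x^\circ$ be the response that follows $\mathbf x$ and never makes switch $j+1$.

Given a focal policy $z$ and a rule $x$ for stage $j+1$, stop play immediately after switch $j+1$, or at termination. Let $\nu_{z,x}$ be the law of the stopped history. For a focal policy $\pi$ and later-stage rules $\rho$, let $U_{\pi,\rho}(h)$ be the expected payoff from history $h$. Define the surrogate loss

$$\ell_{z,\pi}(x)=\min_\rho\ \mathbb E_{h\sim\nu_{z,x}}\,U_{\pi,\rho}(h). \tag{2}$$

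In this expression the focal player follows $z$ before the switch and $\pi$ after it. It could not execute that combination, since it does not see the switch. We use (2) only to update the coalition.

Each stage starts from a reference rule $x^{\rm ref}$. At its $i$th decision, this rule switches with probability $1/(H+2-i)$ and chooses uniformly among the available switches. Put $\sigma^{\rm ref}=(x^{\rm ref},\ldots,x^{\rm ref})$.

**Algorithm 1** Nested trust regions

**Require:** $\delta=\varepsilon/(4k)$, $S=\lceil\Theta/\delta^2\rceil$, $T=\lceil\Lambda/\delta^2\rceil$, and $R_0=(\delta/\Theta)D_{\sigma^{\rm ref}}(\cdot\|\text{uniform})$.

**Output:** $\mathrm{Solve}(\varnothing,R_0)$, where $\mathrm{Solve}(\mathbf x,R)$ is the following procedure.

1. If $\mathbf x$ has $k$ stages, return $\big(\arg\max_\pi\{u(\pi,\mathbf x)-R(\pi)\},\ \mathbf x\big)$.
2. Let $z_1$ be uniform. For $s=1,\ldots,S$:
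   - Set $R_s=R+\delta^{-1}D_{\mathbf x^\circ}(\cdot\|z_s)$ and $x_{s,1}=x^{\rm ref}$.
   - For $t=1,\ldots,T$:
     - Call $(\pi_{st},\sigma_{st})=\mathrm{Solve}\big((\mathbf x,x_{s,t}),R_s\big)$.
     - Set $x_{s,t+1}=\arg\min_x\{\ell_{z_s,\pi_{st}}(x)+\delta^{-1}\mathrm{KL}(\nu_{z_s,x}\|\nu_{z_s,x_{s,t}})\}$.
   - Let $\sigma_s$ be the average of $\sigma_{s1},\ldots,\sigma_{sT}$.
   - Set $z_{s+1}=\arg\max_\pi\{u(\pi,\sigma_s)-R_s(\pi)\}$.
3. Return the average of all $\pi_{st}$ and the average of all $\sigma_{st}$.

**Why the number of states disappears.** During the loop over $t$, the coalition faces fixed dynamics and changing terminal losses. Its regret therefore depends on the game only through $\Lambda$. The surrogate is inaccurate because $\pi_{st}$ differs from $z_s$ before the switch. However, every such history is a prefix of play against $\mathbf x^\circ$, so the single divergence $D_{\mathbf x^\circ}(\pi_{st}\|z_s)$ bounds the error for all switching rules at once. The trust-region penalty pays for this error. Earlier penalties enter only through their convexity, so errors add across the $k$ levels. Appendix A.3 gives the proof.

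**Running example continued: which anchor controls the reply?**

The first anchor is measured under ordinary play, and the second under play that includes the deceptive pass. At each information state, an anchor's weight is proportional to the probability that its opponent leads there. Where ordinary passes dominate, the first anchor keeps the policy steady. Where the pass is mostly deceptive, that anchor has little weight and the policy adapts quickly.

## 5 Self-play that passes its own audit

Theorem 4.2 freezes the ordinary opponent. In self-play the opponent is also trained, and the audit should be centered on its final strategy.

**Theorem 5.1** (Self-play with a small switching gain). *Fix a game and scripts as in Section 3, $k\ge1$ and $\varepsilon\in(0,1]$. At most $2/\varepsilon+1$ calls to Algorithm 1 with accuracy $\varepsilon/2$, and $O(1/\varepsilon)$ further sweeps, produce strategies $(\pi,\sigma)$ of the underlying game such that*

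$$\max_{\pi'}u(\pi',\sigma)-\min_{\sigma'\in\Sigma_k(\sigma)}u(\pi,\sigma')\le\varepsilon. \tag{3}$$

Since $\sigma\in\Sigma_k(\sigma)$, no focal deviation gains more than $\varepsilon$, and neither does any coalition deviation with at most $k$ switches. If the scripts include the solver's refutations, every certified gain against this pair is also at most $\varepsilon$. When the coalition has at most $k$ decisions per play, (3) is the usual equilibrium guarantee. In longer games an attack with more switches may still succeed.

The construction adopts each computed response as the next ordinary strategy. It stops when doing so no longer lowers the focal player's best-response value appreciably (Appendix A.4).

## 6 The exponent in the number of switches

A lower bound needs a model of what a sweep may compute. Describe the game and library by Boolean circuits giving turns, information states, legal actions, rational probabilities and rational payoffs. Let $n$ bound the circuit size, the bit length of a play and $\log_2M$.

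A *sweep algorithm* maintains a table of exponential size. In each sweep it recomputes every bit from the previous table, deterministically and in space $O(n^{c_0})$ per bit, including addresses. The constant $c_0$ is independent of $k$. The model allows depth-first search, policy evaluation and best responses at every state in every round. Appendix B shows that both of our algorithms fit it when $k,1/\varepsilon\le n$. For fixed $k$ and $\varepsilon$, they use $n^{O(k)}$ sweeps.

Write $\mathsf E=\mathrm{TIME}(2^{O(m)})$.

**Theorem 6.1** (Switching times encode long computations). *For each language $\mathcal L\in\mathsf E$ there is a constant $c_1$ with the following property. For every fixed $k\ge1$, an input of sufficiently large length $m$ can be mapped in time $2^{c_1m/k}$ to a game of size $n\le2^{c_1m/k}$ with*

$$v_k(\bar\sigma)\ge\tfrac12\ \text{ on inputs in }\mathcal L,\qquad v_k(\bar\sigma)\le\tfrac14\ \text{ on all other inputs}.$$

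*The coalition observes the complete history, and $M=1$. The game can be chosen in either of two forms:*

1. *The coalition makes at most $k$ decisions, each with at most $n$ actions.*
2. *All decisions are binary, and $\bar\sigma$ always plays $0$.*

**Corollary 6.2** (Conditional optimality of the exponent). *Suppose some language in $\mathsf E$ is outside $\mathrm{SPACE}(2^{\eta m})$ for some $\eta>0$. Then there is $c>0$ such that, for every sufficiently large fixed $k$, no sweep algorithm attains (1) with $\varepsilon=1/10$ on all games in $O(n^{ck-c_0})$ sweeps. The same holds for (3).*

**Why one switch is worth a polynomial factor.** The focal player answers random questions about many checkpoints of a long computation. Each switch selects the interval just before her earliest incorrect checkpoint. It also records two secret predictions about the checkpoint at the start of that interval. One prediction is compared with her next answer, which discourages false predictions. The other is saved for a final test. She cannot profitably contradict a true prediction, because she does not know which answer will be compared and her earliest error can move backward only a limited number of times. Appendix A.5 gives the game.

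## 7 Conclusion

For fixed $k$, optimal defence against $k$ hidden switches can be approximated in polynomially many sweeps, however many states the game contains. The same method produces self-play pairs that pass their own switching audit. Under an exponential-space hypothesis, the exponent must grow linearly with $k$.

The upper bounds concern tabular policies, full-tree sweeps and a coalition that shares its information. They do not bound sample complexity or require all seats to use one policy. The two exponents match only up to a constant factor. Implementing the nested trust regions with sampled trajectories and function approximation remains open.

## References

Anonymous. Certifying tactical mistakes in self-play reinforcement learning. Under review at ICLR, 2027.

Yu Bai, Chi Jin, Song Mei, and Tiancheng Yu. Near-optimal learning of extensive-form games with imperfect information. In *ICML*, 2022.

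Noam Brown, Tuomas Sandholm, and Brandon Amos. Depth-limited solving for imperfect-information games. In *NeurIPS*, 2018.

Neil Burch, Michael Johanson, and Michael Bowling. Solving imperfect information games using decomposition. In *AAAI*, 2014.

Ashok Chandra, Dexter Kozen, and Larry Stockmeyer. Alternation. *Journal of the ACM*, 28(1), 1981.

Gong Chen and Marc Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization*, 3(3), 1993.

Eyal Even-Dar, Sham Kakade, and Yishay Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 34(3), 2009.

Uriel Feige and Joe Kilian. Making games short. In *STOC*, 1997.

Adam Gleave et al. Adversarial policies: Attacking deep reinforcement learning. In *ICLR*, 2020.

Gus Gutoski and Xiaodi Wu. Parallel approximation of min-max problems. *Computational Complexity*, 22(2), 2013.

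Samid Hoda, Andrew Gilpin, Javier Peña, and Tuomas Sandholm. Smoothing techniques for computing Nash equilibria of sequential games. *Mathematics of Operations Research*, 35(2), 2010.

Michael Johanson, Martin Zinkevich, and Michael Bowling. Computing robust counter-strategies. In *NIPS*, 2007.

Sham Kakade and John Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

Juho Kim and Tuomas Sandholm. Parallelizing counterfactual regret minimization. arXiv:2605.14277, 2026.

Harold Kuhn. Extensive games and the problem of information. In *Contributions to the Theory of Games II*, 1953.

Shie Mannor, Ofir Mebel, and Huan Xu. Lightning does not strike twice: Robust MDPs with coupled uncertainty. In *ICML*, 2012.

Tal Moran, Moni Naor, and Gil Segev. An optimally fair coin toss. In *TCC*, 2009.

Arkadi Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, 15(1), 2004.

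Alexander Shen. IP = PSPACE: Simplified proof. *Journal of the ACM*, 39(4), 1992.

Samuel Sokota et al. A unified approach to reinforcement learning, quantal response equilibria, and two-player zero-sum games. In *ICLR*, 2023.

Bernhard von Stengel. Efficient computation of behavior strategies. *Games and Economic Behavior*, 14(2), 1996.

Martin Zinkevich, Michael Johanson, Michael Bowling, and Carmelo Piccione. Regret minimization in games with incomplete information. In *NIPS*, 2007.

# A Proofs

## A.1 KL steps in a fixed environment

The facts in this subsection are standard. Consider one player with perfect recall in a finite tree, with all other moves fixed by an environment $e$. For a policy $p$, let $y_p(I,a)$ be the product of the player's own action probabilities up to and including action $a$ at information state $I$. This is the sequence form (von Stengel, 1996). Linearity and convexity below refer to these coordinates, in which our averages are arithmetic means.

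The law $\mathbb P_{p,e}$ of a play is affine in $y_p$. Let $w_e(I)$ be the sum, over histories in $I$, of the product of the environment's probabilities. For a policy $z$ with full support,

$$D_e(p\|z)=\mathrm{KL}(\mathbb P_{p,e}\|\mathbb P_{z,e})=\sum_{I,a}w_e(I)\,y_p(I,a)\ln\frac{p(a\mid I)}{z(a\mid I)} .$$

This function is convex in $y_p$, and $D_e(p\|z)-D_e(p\|z')$ is linear in $y_p$.

**Regularized best responses.** Consider maximizing $\sum_{I,a}g(I,a)y_p(I,a)-\sum_i\kappa_iD_{e_i}(p\|z_i)$, where $\kappa_i>0$ and each $z_i$ has full support. Suppose $\beta(I)=\sum_i\kappa_iw_{e_i}(I)>0$ for every $I$. Let $\mathcal N(I,a)$ be the player's possible next information states after $(I,a)$. Backward induction gives

$$\begin{aligned}Q(I,a)&=g(I,a)+\sum_i\kappa_iw_{e_i}(I)\ln z_i(a\mid I)+\sum_{I'\in\mathcal N(I,a)}V(I'),\\ V(I)&=\beta(I)\ln\sum_a e^{Q(I,a)/\beta(I)},\qquad p(a\mid I)=e^{(Q(I,a)-V(I))/\beta(I)}.\end{aligned} \tag{4}$$

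The maximizer thus has full support and takes one sweep.

**Lemma A.1** (Three-point inequality). *Let $F$ be finite and concave, and let $\kappa>0$. Suppose $z^+$ maximizes $F(p)-\kappa D_e(p\|z)$, where $z$ and $z^+$ have full support. Then for every $p$,*

$$F(p)\le F(z^+)-\kappa D_e(z^+\|z)+\kappa D_e(p\|z)-\kappa D_e(p\|z^+).$$

*Proof.* The function $G(p)=F(p)-\kappa D_e(p\|z)+\kappa D_e(p\|z^+)$ is concave. Let $p_\theta=(1-\theta)z^++\theta p$ in sequence form. Concavity and the optimality of $z^+$ give

$$\theta\big(G(p)-G(z^+)\big)\le G(p_\theta)-G(z^+)\le\kappa D_e(p_\theta\|z^+)=O(\theta^2).$$

Dividing by $\theta$ and letting $\theta\downarrow0$ gives $G(p)\le G(z^+)$, which is the claim. □

**Lemma A.2** (Regret). *Suppose all $w_e(I)$ are positive. Let $g_t(p)$ be the expectation under $\mathbb P_{p,e}$ of a function with values in $[0,1]$. Starting from a full-support $p_1$, let $p_{t+1}$ maximize $g_t(p)-\kappa D_e(p\|p_t)$. Then for every $p$,*

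$$\frac1T\sum_{t=1}^T\big(g_t(p)-g_t(p_t)\big)\le\frac1{8\kappa}+\frac{\kappa D_e(p\|p_1)}T .$$

*Proof.* Put $d=D_e(p_{t+1}\|p_t)$. Pinsker's inequality gives

$$g_t(p_{t+1})-g_t(p_t)-\kappa d\le\sqrt{d/2}-\kappa d\le\frac1{8\kappa}.$$

Combine this with Lemma A.1 for $F=g_t$ and sum over $t$. The remaining divergences telescope. □

## A.2 One certified stop

*Proof of Proposition 4.1.* Discard information states with $w_{\bar\sigma}(I)=0$, which affect neither scores nor divergences. Each $c(\cdot,\tau_t)$ is the expectation of a $[0,1]$-valued function of ordinary play. Linearity, the audit guarantee and Lemma A.2 give, for every $\pi$,

$$\min_\tau c(\hat\pi,\tau)\ge\frac1T\sum_t\big(c(\pi_t,\tau_t)-r_t\big)\ge\frac1T\sum_t\big(c(\pi,\tau_t)-r_t\big)-\sqrt{\frac\Theta{2T}} .$$

Finally, $c(\pi,\tau_t)\ge\min_\tau c(\pi,\tau)$. □

## A.3 The switching recursion

Fix a full-support prefix $\mathbf x$ of length $j<k$ and a full-support focal policy $z$. The stopped game defining $\nu_{z,x}$ is a one-player problem with perfect recall, whose policy is $x$. All its environment weights are positive.

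**Lemma A.3** (The surrogate loss). *For every focal policy $\pi$, the following hold.*

1. *There is a function $f$ with values in $[0,1]$ such that $\ell_{z,\pi}(x)=\mathbb E_{\nu_{z,x}}f$ for all $x$.*
2. *For all $x$, $\mathrm{KL}(\nu_{z,x}\|\nu_{z,x^{\rm ref}})\le\Lambda$.*
3. *For all $x$,*
$$\Big|\ell_{z,\pi}(x)-\min_\rho u\big(\pi,(\mathbf x,x,\rho)\big)\Big|\le\sqrt{D_{\mathbf x^\circ}(\pi\|z)/2}.$$

*Proof.* (1) By perfect recall, every later coalition information state determines the information state $J$ and the option $o$ at which switch $j+1$ occurred. Hence

$$\mathbb E_{\nu_{z,x}}U_{\pi,\rho}=\sum_{(J,o)}y_x(J,o)\,c_{J,o}(\rho)+\text{terms independent of }\rho .$$

Each $c_{J,o}$ is independent of $x$ and depends only on the part of $\rho$ following $(J,o)$. These parts are disjoint, and the coefficients $y_x(J,o)$ are nonnegative. Minimizing each part separately gives one $\rho^*$ that is optimal for all $x$. Take $f=U_{\pi,\rho^*}$. This computation is one best-response sweep.

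(2) The reference rule stays at its first $i$ decisions with probability $(H+1-i)/(H+1)$. It first switches at any specified decision with probability $1/(H+1)$, and has at most $AM$ switches to choose from. Every sequence of its own choices therefore has weight at least $e^{-\Lambda}$. Environment factors cancel in the likelihood ratio, which is at most $e^\Lambda$.

(3) Draw a complete play from $(\pi,\mathbf x^\circ)$. Read its stage-$(j+1)$ decisions in order, drawing a choice from $x$ at each. At the first switch drawn, cut the play and append that switch. If none is drawn, keep the whole play. The result has law $\nu_{\pi,x}$, and this random transformation does not depend on $\pi$. Data processing and Pinsker's inequality give

$$\mathrm{TV}(\nu_{\pi,x},\nu_{z,x})\le\sqrt{D_{\mathbf x^\circ}(\pi\|z)/2}.$$

Now $u(\pi,(\mathbf x,x,\rho))=\mathbb E_{\nu_{\pi,x}}U_{\pi,\rho}$ and $0\le U_{\pi,\rho}\le1$. The bound holds for each $\rho$, and therefore for the minima. □

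*Proof of Theorem 4.2.* Every penalty in the recursion is convex and contains $R_0$. Since $\sigma^{\rm ref}$ gives positive weight to every focal information state of the switching game, (4) applies. All computed policies and rules consequently have full support.

Let $\Sigma(\mathbf x)$ be the responses extending $\mathbf x$. This set is closed under averaging, because its members have identical sequence weights in the stages covered by $\mathbf x$. Define

$$\mathrm{gap}_{\mathbf x,R}(\pi,\sigma)=\max_{\pi'}\{u(\pi',\sigma)-R(\pi')\}-\min_{\sigma'\in\Sigma(\mathbf x)}\{u(\pi,\sigma')-R(\pi)\}.$$

We prove by downward induction on $j=|\mathbf x|$ that $\mathrm{Solve}(\mathbf x,R)$ returns a response in $\Sigma(\mathbf x)$ and has gap at most $3(k-j)\delta$. For $j=k$ the gap is zero.

Let $j<k$ and put $g=3(k-j-1)\delta$. Fix comparators $\pi'$ and $\sigma'=(\mathbf x,x',\rho')$. Abbreviate $D=D_{\mathbf x^\circ}$, $d_{st}=D(\pi_{st}\|z_s)$ and $\ell_{st}=\ell_{z_s,\pi_{st}}$.

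*Recursive calls.* Test the gap of call $(s,t)$ with the focal policy $z_{s+1}$. By Lemma A.3(3),

$$u(z_{s+1},\sigma_{st})-R_s(z_{s+1})\le\ell_{st}(x_{s,t})+\sqrt{d_{st}/2}-\frac{d_{st}}\delta-R(\pi_{st})+g. \tag{5}$$

*The coalition's loop.* For fixed $s$, apply Lemma A.2 to the gains $1-\ell_{st}$ with $\kappa=1/\delta$. Parts (1) and (2) of Lemma A.3 give

$$\frac1T\sum_t\ell_{st}(x_{s,t})\le\frac1T\sum_t\ell_{st}(x')+\frac\delta8+\frac{\Lambda}{\delta T}\le\frac1T\sum_t\ell_{st}(x')+\frac{9\delta}8 .$$

Part (3) gives $\ell_{st}(x')\le u(\pi_{st},\sigma')+\sqrt{d_{st}/2}$. The penalty absorbs both surrogate errors, because

$$2\sqrt{d/2}-d/\delta\le\delta/2\qquad\text{for all }d\ge0 .$$

Averaging (5) over $t$ therefore yields

$$u(z_{s+1},\sigma_s)-R_s(z_{s+1})\le\frac1T\sum_t\{u(\pi_{st},\sigma')-R(\pi_{st})\}+g+\frac{13\delta}8 . \tag{6}$$

*The anchor loop.* Lemma A.1 with $F=u(\cdot,\sigma_s)-R$ gives

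$$u(\pi',\sigma_s)-R(\pi')\le u(z_{s+1},\sigma_s)-R_s(z_{s+1})+\frac{D(\pi'\|z_s)-D(\pi'\|z_{s+1})}\delta .$$

The environment $\mathbf x^\circ$ is fixed throughout this call. On averaging over $s$, the last term telescopes to at most $\Theta/(\delta S)\le\delta$. Substitute (6), and use the bilinearity of $u$ and the convexity of $R$. The returned averages $(\hat\pi,\hat\sigma)$ satisfy

$$u(\pi',\hat\sigma)-R(\pi')\le u(\hat\pi,\sigma')-R(\hat\pi)+g+\frac{21\delta}8 . \tag{7}$$

Since $21/8<3$, this completes the induction.

At the root, $0\le R_0\le\delta$. Removing this penalty leaves a gap of at most $(3k+1)\delta\le\varepsilon$. Each call that is not a base case makes $ST$ recursive calls and $O(ST)$ other sweeps. The total is $O((ST)^k)$, and $ST=O(k^4\Theta\Lambda/\varepsilon^4)$. □

## A.4 Updating the ordinary strategy

*Proof of Theorem 5.1.* Let $f(\sigma)=\max_\pi u(\pi,\sigma)\in[0,1]$, and start from any $\sigma^0$. Given $\sigma^i$, run Algorithm 1 with ordinary strategy $\sigma^i$ and accuracy $\varepsilon/2$, obtaining $(\pi^i,\sigma^{i+1})$. A switching response is a randomized strategy in the underlying game. By Kuhn's theorem we may replace $\sigma^{i+1}$ by an equivalent behavioral strategy there, computed by summing sequence weights over switching records.

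Stop at the first $i$ with $f(\sigma^{i+1})\ge f(\sigma^i)-\varepsilon/2$. Each earlier call lowers $f$ by more than $\varepsilon/2$, so there are at most $2/\varepsilon+1$ calls. At termination, (1) gives

$$\min_{\sigma'\in\Sigma_k(\sigma^i)}u(\pi^i,\sigma')\ge f(\sigma^{i+1})-\varepsilon/2\ge f(\sigma^i)-\varepsilon .$$

Return $(\pi^i,\sigma^i)$. □

## A.5 The hard games

We first record a standard arithmetization.

**Lemma A.4** (A chain of polynomials). *Let $\mathcal L\in\mathsf E$. For an input of length $m$, there are $v=\mathrm{poly}(m)$, $N_0=2^{O(m)}$ and an efficiently computable $\xi^*\in\{0,1\}^v$ with the following property. For every finite field $\mathbb F$ and every $N\ge N_0$, there are polynomials $P_0,\ldots,P_N$ on $\mathbb F^v$ of total degree at most $d=3v$ such that:*

- *$P_0$ is the first coordinate, and $P_N(\xi^*)$ is the indicator of membership in $\mathcal L$.*
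- *$P_{t+1}(\xi)=\phi_t\big(\xi,P_t(\psi_{t,0}(\xi)),P_t(\psi_{t,1}(\xi))\big)$, where $\phi_t,\psi_{t,0},\psi_{t,1}$ are uniformly computable in time polynomial in $m$, $\log N$ and $\log|\mathbb F|$.*

*Proof.* Every language in $\mathsf E$ has an alternating machine using space $O(m)$ and time $2^{O(m)}$ (Chandra et al., 1981). Make its existential and universal steps alternate, give each configuration two successors, and let halting configurations repeat. The machine is then simulated by a program on $v=\mathrm{poly}(m)$ bits with three kinds of instruction: set bit $i$ to the NAND of bits $j$ and $l$, choose bit $i$ universally, or choose it existentially. The program repeats one block of polynomial length $2^{O(m)}$ times and then writes the acceptance bit in position $1$. Let $\xi^*$ be its initial memory.

Start from $P_0$ and process the instructions backward. Write $P^{i\leftarrow a}$ for $P$ with $a$ substituted for coordinate $i$. For the three kinds of instruction, replace the current polynomial by

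$$P^{i\leftarrow1-\xi_j\xi_l},\qquad P^{i\leftarrow0}P^{i\leftarrow1},\qquad 1-(1-P^{i\leftarrow0})(1-P^{i\leftarrow1}),$$

respectively. After each instruction, apply $P\mapsto(1-\xi_i)P^{i\leftarrow0}+\xi_iP^{i\leftarrow1}$ for $i=1,\ldots,v$, as $v$ separate steps. These steps preserve values on Boolean points and restore multilinearity. Every individual degree is thus always at most three. On Boolean points, the polynomial is the acceptance function of the remaining program. Each step has the required form. Identity steps extend the chain to length $N$. □

*Proof of Theorem 6.1.* Let $W\ge2$ be the least integer with $W^k\ge N_0$. Put $N=W^k$ and $K=8kW$. Let $\mathbb F$ be the smallest field of characteristic two with at least $16d+2$ elements. The focal payoff is $1$ for a win and $0$ otherwise. The coalition sees every event as it occurs. The focal player sees only her own moves and the announcements specified below.

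**State.** The public state is an interval $[a,b]$ and a claim $(\xi,y)$, asserting that $P_b(\xi)=y$. Initially these are $[0,N]$ and $(\xi^*,1)$. There is also a secret *record* $(\zeta,w)$, intended to satisfy $P_a(\zeta)=w$. Initially $\zeta$ is uniform in $\mathbb F^v$ and $w=P_0(\zeta)$.

**Phases.** There are $k$ phases. In each, put $t_s=a+s(b-a)/W$ for $s=0,\ldots,W$. In query $i$, a point $\xi^{(i)}$ is announced and the focal player gives values $y_{i,s}$ for $P_{t_s}(\xi^{(i)})$, $1\le s<W$. A phase proceeds as follows.

1. Chance secretly draws a uniform length $L\in\{1,\ldots,K\}$ and two independent uniform points $\zeta_0,\zeta_1$.
2. The first $L-1$ queries use fresh uniform points.
3. The coalition makes one private decision. It chooses $s\in\{1,\ldots,W\}$, an index $i<L$ if $s<W$, and predictions $w_0,w_1\in\mathbb F$ of $P_{t_{s-1}}(\zeta_0)$ and $P_{t_{s-1}}(\zeta_1)$.
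4. Chance secretly tosses a fair bit $e$. Query $L$ uses $\zeta_e$, with no indication that it is the last.
5. If $s\ge2$ and $y_{L,s-1}\ne w_e$, the focal player wins immediately.
6. Otherwise the end of the phase is announced, together with $s$ and the index $i$ if there is one. The interval becomes $[t_{s-1},t_s]$. If $s<W$, the claim becomes $(\xi^{(i)},y_{i,s})$. If $s\ge2$, the record becomes $(\zeta_{1-e},w_{1-e})$.

**Final test.** After $k$ phases, $b=a+1$. Chance secretly draws a uniform $\lambda\in\mathbb F\setminus\{0,1\}$. It announces the unique curve $\gamma:\mathbb F\to\mathbb F^v$ of degree at most two with

$$\gamma(0)=\psi_{a,0}(\xi),\qquad\gamma(1)=\psi_{a,1}(\xi),\qquad\gamma(\lambda)=\zeta .$$

The focal player names a univariate polynomial $g$ of degree at most $2d$. She wins exactly when $\phi_a(\xi,g(0),g(1))=y$ and $g(\lambda)=w$.

**Inputs in $\mathcal L$.** Let the focal player answer truthfully and name $g=P_a\circ\gamma$. Every claim is then true. Call a phase *dishonest* if $s\ge2$ and at least one prediction is false. If no phase is dishonest, the record is true and she wins. In the first dishonest phase, the bit $e$ is tossed after the predictions are fixed, so she wins immediately with conditional probability at least $1/2$. She therefore wins with probability at least $1/2$ against every coalition strategy.

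**Inputs outside $\mathcal L$.** Let the coalition make true predictions. Let it choose the least $s$ for which one of the first $L-1$ answers is false, with the first corresponding $i$. If there is no false answer, it chooses $s=W$. The initial claim is false, and this rule keeps the current claim false. Fix any focal strategy.

First consider an immediate win in a given phase, conditional on the past. Given $L$, the announced points are independent and uniform, and the focal player receives no other information before answering them. Her first $L$ answers can thus be coupled with those in an experiment with $K$ uniform queries that is independent of $L$. In that experiment, let $s_i$ be the least checkpoint index with a false answer among the first $i$ queries, or $W$ if there is none. The sequence $W=s_0\ge s_1\ge\cdots\ge s_K\ge1$ drops at most $W-1$ times. The coalition chooses $s=s_{L-1}$, so an immediate win requires $s_L<s_{L-1}$. Its probability is at most $W/K$. Over all phases, immediate wins have probability at most $kW/K=1/8$.

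Next consider the final test. Because predictions are true, public play before this test is determined by the lengths, the announced points and the focal player's randomness. This includes whether the game ends early and which phase supplied the record. The unannounced points are independent of all these variables. Conditional on public play, $\zeta$ is therefore uniform, and $w=P_a(\zeta)$.

For each $\lambda$, the map $\zeta\mapsto\gamma$ is a bijection onto the curves of degree at most two with the prescribed values at $0$ and $1$. Hence $\lambda$ remains uniform given public play, $\gamma$ and $g$. Since the claim is false, passing the first check forces $g\ne P_a\circ\gamma$. These polynomials agree at no more than $2d$ points. The second check then passes with probability at most $2d/(|\mathbb F|-2)\le1/8$. The total winning probability is at most $1/4$.

**The two forms.** The coalition makes at most $k$ decisions, each with at most $KW|\mathbb F|^2$ options. Every strategy is thus a $k$-switch response to any ordinary strategy, which gives the first form.

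For the second, replace each coalition decision by a sequence of private binary turns, one per option. The first $1$ selects its option, and an all-zero sequence selects a fixed default. Let $\bar\sigma$ always play $0$. One switch per phase realizes any original strategy, and every binary strategy decodes to an original one. The focal player spells out her answers bit by bit. Both value bounds are preserved.

In either form, the description, play length and construction time are polynomial in $k$, $m$ and $W$, with an exponent independent of $k$. Since $W\le2N_0^{1/k}$, they are at most $2^{c_1m/k}$ for fixed $k$ and large $m$. □

*Proof of Corollary 6.2.* Apply Theorem 6.1 to the assumed language and put $c=\eta/c_1$. Use either form for (1), and the first form for (3). In each case the guarantee places $u(\pi,\sigma)$ within $1/10$ of $v_k(\bar\sigma)$. This payoff is at least $0.4$ on members and at most $0.35$ on other inputs.

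Any bit of the table after $r$ sweeps can be computed in space $O(rn^{c_0})$, by recursively recomputing the earlier bits it requests. An algorithm using $O(n^{ck-c_0})$ sweeps would thus let us evaluate the payoff to sufficient accuracy in space $O(n^{ck})$, once $k$ is large enough to absorb the fixed polynomial overhead. Since $n^{ck}\le2^{\eta m}$, this contradicts the hypothesis. □

# B Finite precision

We show that the algorithms fit the model of Section 6 when $k,1/\varepsilon\le n$. Let $r$ be a number of bits and put $\theta=3(AM+1)2^{-r}\le1/2$.

A *rounding* of a policy $p$ is a policy $\tilde p\ge(1-\theta)p$ whose probabilities are positive multiples of $2^{-r}$. It can be obtained from estimates $\hat p$ with error at most $2^{-r}$. Take the least multiple of $2^{-r}$ strictly above $(1-\theta)(\hat p+2^{-r})$, and assign the unused mass to one action. Rounding has three properties.

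1. $D_e(q\|\tilde p)\le D_e(q\|p)+2H\theta$ for every $q$, since $-\ln(1-\theta)\le2\theta$.
2. The laws of play under $p$ and $\tilde p$ differ by at most $H\theta$ in total variation, by coupling each decision.
3. If all probabilities of $z$ are at least $2^{-r}$, then $D_e(\tilde p\|z)\le D_e(p\|z)+2H^2r\theta$. Indeed, each local divergence lies in $[0,r]$ and rises by at most $r\theta$ by convexity, while property 2 bounds the change in the expected sum.

Round every anchor, stage rule and returned strategy, leaving the already rounded prefix unchanged. Accumulate sequence weights exactly when forming averages. In Appendix A.3, apply Lemma A.1 to the exact optimizer and then use property 1 to telescope with its rounding. Properties 2 and 3 bound the effect of rounding a returned pair on its gap. The penalty coefficients sum to at most a polynomial in $n$, so the extra error per level is $\mathrm{poly}(n)\,r\theta$. A polynomially large $r$ makes this smaller than the unused $3\delta/8$ in (7).

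Every new table entry comes from (4), a best-response recursion or an average. The surrogate uses only the minimal values of the $c_{J,o}$ in Lemma A.3, so ties need not be resolved. These recursions have polynomial depth and at most $2^{\mathrm{poly}(n)}$ nodes. Their temperatures $\beta(I)$ are at least $2^{-\mathrm{poly}(n)}$, and both the minimum and the log-sum-exp in (4) are $1$-Lipschitz in the supremum norm. Polynomially many working bits therefore suffice. Depth-first evaluation computes each entry in polynomial space, with an exponent independent of $k$.

For Theorem 5.1, also round each new ordinary strategy. Call Algorithm 1 with accuracy $\varepsilon/4$ and evaluate $f$ to accuracy $\varepsilon/16$. With $H\theta\le\varepsilon/8$, the stopping test of Appendix A.4 still gives (3) after $O(1/\varepsilon)$ calls.
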